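\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\x}{\mathbf x}
\renewcommand{\Re}{\operatorname{Re}}

\title[Hawkes processes with small eigenvalues]{Stability of discrete-time Hawkes processes with inhibition: how small must the eigenvalues be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the process in which $\tilde X_n$, given the past, has the Poisson law with parameter
\[
(a_1\tilde X_{n-1}+\dots+a_p\tilde X_{n-p}+\lambda)_+,
\]
where $a_1,\dots,a_p\in\R$ and $\lambda>0$. Its eigenvalues are the roots of $X^p-a_1X^{p-1}-\dots-a_p$. The corresponding linear recurrence is stable when they lie in the open unit disc, and we ask what replaces this criterion for the process. A closed disc centred on the real axis guarantees geometric ergodicity for every $p$ if and only if it lies in the closed left half-plane or in an explicit teardrop-shaped region. In particular, no disc centred at the origin does, and for memory $p$ the largest admissible radius has order $p^{-1/2}$. We also prove that the process is geometrically ergodic, for every $p$, if the $\ell^2$ norm of its eigenvalues is at most $1/e$. Both the exponent $2$ and the constant $1/e$ are optimal.
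\end{abstract}

\maketitle

\section{Introduction}

In a Hawkes process \cite{Hawkes}, each event changes the rate of later events. If the changes are all positive, stability is decided by the mean number of offspring of an event. If events can also inhibit one another, a subcritical excitatory part remains sufficient for kernels with bounded support \cite{CGMT}, but exact criteria are hard to obtain. For multivariate processes in continuous time, the existence of a stationary regime is even undecidable \cite{BK}.

Costa, Maillard and Muraro \cite{CMM2,CMM3} studied stability in the following discrete model. Given a memory $p\ge1$, real coefficients $a_1,\dots,a_p$ and a baseline $\lambda>0$, let
\begin{equation}\label{eq:model}
\tilde X_n\sim\mathcal P\big((a_1\tilde X_{n-1}+\dots+a_p\tilde X_{n-p}+\lambda)_+\big)\qquad\text{conditionally on the past.}
\end{equation}
Here $\mathcal P$ is the Poisson law, and we write $u_\pm=\max(\pm u,0)$. They compare \eqref{eq:model} with the linear recurrence $y_n=a_1y_{n-1}+\dots+a_py_{n-p}$, whose solutions all tend to zero exactly when its eigenvalues lie in the open unit disc. They prove that this condition is not necessary for the stability of \eqref{eq:model}, which may have non-real eigenvalues of any size.

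This paper concerns the opposite question. \emph{Do small eigenvalues make the process stable, and how small must they be?} It is known that truncation can destabilise a linear recurrence, for instance in digital filters with saturation \cite{Mitra}. The closest observation we know of is due to Bykhovskaya and Duffy \cite[Appendix C]{BD}, who give an explosive censored autoregression with one eigenvalue equal to $1$ and all others inside the unit disc. We have not found the quantitative question in the literature.

We show that \eqref{eq:model} can be transient when all its eigenvalues are real and arbitrarily close to $0$, provided the memory is long enough. There are nevertheless sufficient conditions on the eigenvalues that do not involve the memory, and we find the best ones of two natural kinds. First, we determine all closed discs centred on the real axis that can play the role of the unit disc. Second, for each $q\in[1,\infty]$ we determine the largest radius of an $\ell^q$ ball that can do so. The resulting criteria cover open sets of parameters on which $a_1$ becomes arbitrarily large as $p$ grows.

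\section{Main results}

\subsection{Setting and eigenvalues}

The baseline $\lambda>0$ is arbitrary and fixed throughout, and we allow $a_p=0$. The vectors $X_n=(\tilde X_n,\dots,\tilde X_{n-p+1})$ form a Markov chain on $\N^p$, for which $\mathbf 0$ is accessible from every state. We call the process \emph{stable} if this chain is geometrically ergodic. We call it \emph{transient} if $\mathbf 0$ is transient. In that case all states are transient, and $|X_n|\to\infty$ almost surely.

The \emph{eigenvalues} $\zeta=(\zeta_1,\dots,\zeta_p)$ are the roots, with multiplicity, of
\[
P(X)=X^p-a_1X^{p-1}-\dots-a_p.
\]
We also use the reversed polynomial and the impulse response $(h_n)$ of the linear recurrence:
\[
A(z)=1-\sum_{i=1}^pa_iz^i=\prod_{j=1}^p(1-\zeta_jz),\qquad \frac1{A(z)}=\sum_{n\ge0}h_nz^n.
\]

\subsubsection*{Existing results}
For every $p$, the process is stable if
\begin{equation}\label{eq:CMM}
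(a_1)_++\dots+(a_p)_+<1,
\end{equation}
by \cite[Theorem 2.1]{CMM3}. For $p=2$, the stable region is known up to its boundary \cite[Theorem 1]{CMM2}. It contains the triangle $-1<a_2<1-|a_1|$, which is the set where both eigenvalues lie in the open unit disc. For $p=3$, the process is stable if $a_2,a_3<0$ and two eigenvalues are non-real \cite[Theorem 2.2]{CMM3}.

If all eigenvalues satisfy $\Re\zeta_j\le0$, then $A$ is a product of real polynomials with nonnegative coefficients. Hence all $a_i\le0$, and \eqref{eq:CMM} holds.

\subsection{Conditions on the location of the eigenvalues}

For $0<\theta<\pi/2$, set
\begin{equation}\label{eq:R}
R(\theta)=\sqrt{\frac{\nu}{\nu+2}}\left(\frac{2}{(\nu+1)(\nu+2)}\right)^{1/\nu},\qquad\text{where }\ \nu=\frac1{\sin\theta}-1.
\end{equation}
The \emph{teardrop} is the following subset of the open unit disc (Figure \ref{fig}):
\[
\D=[0,1)\cup\{re^{\pm i\theta}:\ 0<\theta<\pi/2,\ 0<r\le R(\theta)\}.
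\]

\begin{figure}[ht]
\begin{tikzpicture}[scale=10]
\foreach \s in {1,-1}{
\fill[blue!20,yscale=\s] (0:1)--(1:.861)--(2:.776)--(5:.610)--(10:.450)--(15:.351)--(20:.282)--(30:.192)--(40:.135)--(50:.096)--(60:.065)--(75:.030)--(0,0)--cycle;}
\draw[->] (-.06,0)--(1.08,0);
\draw[->] (0,-.12)--(0,.12);
\draw[dashed] (.0558,0) circle (.0558);
\node[below left] at (0,0) {$0$};
\node[below] at (1,0) {$1$};
\end{tikzpicture}
\caption{The teardrop $\D$ and the disc with diameter $[0,\frac12e^{-3/2}]$.}\label{fig}
\end{figure}

\begin{thm}\label{thm:disc}
Let $\Delta$ be a closed disc of positive radius, centred on the real axis. If $\Delta\subset\{\Re z\le0\}$ or $\Delta\subset\D$, then every process, of any memory, whose eigenvalues all lie in $\Delta$ is stable. Otherwise, there is a transient process whose eigenvalues all lie in $\Delta$.

In particular, the disc with diameter $[0,v]$ guarantees stability for every memory if and only if $v\le\frac12e^{-3/2}$.
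\end{thm}

Theorem \ref{thm:disc} comes from a more precise statement. Let $\mathcal H$ be the set of $\xi\in\mathbb C$ such that $(\Re\xi,|\xi|^2)$ is a convex combination of the points $(\Re\zeta_j,|\zeta_j|^2)$. Its upper half is the convex hull of the eigenvalues in the Poincar\'e half-plane. The same set appears as the scaled relative graph of a normal matrix in \cite{HRY}.

\begin{thm}\label{thm:tear}\leavevmode
\begin{enumerate}
\item[(i)] If $\mathcal H\subset\D$, the process is stable.
\item[(ii)] Let $0<\theta<\pi/2$ and $r>R(\theta)$. There are angles $\theta_k\to\theta$ such that, for all large $k$, the process with $P(X)=(X-re^{i\theta_k})^k(X-re^{-i\theta_k})^k$ is transient.
\end{enumerate}
\end{thm}

\subsection{Conditions on the size of the eigenvalues}

Write $\|\zeta\|_q$ for the $\ell^q$ norm of the vector of eigenvalues. The linear criterion is $\|\zeta\|_\infty<1$.

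\begin{thm}\label{thm:norm}\leavevmode
\begin{enumerate}
\item[(i)] If $\|\zeta\|_2\le1/e$ or $\|\zeta\|_1<1$, the process is stable.
\item[(ii)] The infimum of $\|\zeta\|_q$ over transient processes of all memories equals
\[
1\ \text{ if }q=1,\qquad 1/e\ \text{ if }1<q\le2,\qquad 0\ \text{ if }2<q\le\infty.
\]
The same values are obtained if only real eigenvalues are allowed.
\end{enumerate}
\end{thm}

Finally we fix the memory. Let $r_p$ be the largest $r$ such that every process of memory $p$ with $\|\zeta\|_\infty<r$ is stable.

\begin{thm}\label{thm:radius}
We have $r_1=r_2=1$, and $r_p<1$ for $p\ge3$. Moreover,
\[
r_p\ge\frac1{e\sqrt p}\quad\text{for all }p,\qquad\text{and}\qquad\limsup_{p\to\infty}\sqrt p\,r_p\le\sqrt2 .
\]
\end{thm}

We do not know whether $\sqrt p\,r_p$ converges. Note also that our conditions are optimal among discs and among $\ell^q$ balls, but they are not necessary for the stability of an individual process.

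\section{Recurrence: proofs of Theorems \ref{thm:tear}(i) and \ref{thm:norm}(i)}

\subsection{Drift criterion and deterministic recurrence}

We use \cite[Proposition 3.3]{CMM3} in the following form. The process is stable if there are $V:\N^p\to[1,\infty)$, $\varepsilon\in(0,1]$, $K<\infty$ and a finite set $C$ such that
\[
\E_\x V(X_1)-V(\x)\le-\varepsilon V(\x)+K\mathbf 1_C(\x)\qquad\text{for all }\x\in\N^p.
\]
For an initial state $\x=(x_0,\dots,x_{1-p})\in\R_+^p$, consider the recurrence
\begin{equation}\label{eq:det}
x_n=(u_n)_+,\qquad u_n=\sum_{i=1}^pa_ix_{n-i},\qquad n\ge1.
\end{equation}
The next lemma is an instance of a standard principle, see \cite{CT}. We write $|\cdot|$ for the Euclidean norm. Constants may depend on the parameters, but not on $\x$.

\begin{lemma}\label{lem:fluid}
If the solutions of \eqref{eq:det} satisfy $\sum_{n\ge1}x_n^2\le K|\x|^2$ for all $\x\in\R_+^p$, then the process is stable.
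\end{lemma}

\begin{proof}
Let $F$ be the Lipschitz map of $\R_+^p$ that performs one step of \eqref{eq:det}. By assumption, $W(\x)=\sum_{n\ge0}|F^n\x|^2$ satisfies $|\x|^2\le W(\x)\le K_1|\x|^2$. Thus
\[
W(F\x)=W(\x)-|\x|^2\le(1-1/K_1)W(\x),
\]
and there is $N\ge1$ with $|F^N\x|\le|\x|/4$ for all $\x$.

Put $f(\x)=1+|\x|$. The formula for the Poisson variance gives $\E_\x|X_1-F\x|\le K_2\sqrt{f(\x)}$. By induction, using Jensen's inequality and the Lipschitz property, for each fixed $n$ we have
\[
\E_\x f(X_n)=O(f(\x)),\qquad \E_\x|X_n-F^n\x|=O\big(\sqrt{f(\x)}\big).
\]
Hence $\E_\x f(X_N)\le f(\x)/2+K_3$. The function $V(\x)=\sum_{n=0}^{N-1}\E_\x f(X_n)$ satisfies $f\le V\le K_4f$ and
\[
\E_\x V(X_1)-V(\x)\le-\frac{f(\x)}2+K_3\le-\frac{V(\x)}{4K_4}+K_3\mathbf 1_{\{f(\x)\le4K_3\}}.\qedhere
\]
\end{proof}

We now regard the truncated amount $(u_n)_-$ as a forcing term in the linear recurrence, as in \cite[Section 2.3]{BD}. This gives a counterpart of \eqref{eq:CMM} for the impulse response.

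\begin{lemma}\label{lem:dual}
If $\|\zeta\|_\infty<1$ and $\kappa:=\sum_{n\ge1}(h_n)_-<1$, then the process is stable.
\end{lemma}

\begin{proof}
Let $w_n=(u_n)_-$ in \eqref{eq:det}, so that $x_n=u_n+w_n$. Then
\[
x_n=y_n+\sum_{j=1}^nh_{n-j}w_j,
\]
where $(y_n)$ solves the linear recurrence with initial state $\x$. Since $\|\zeta\|_\infty<1$, we have $\sum|h_n|<\infty$ and $\sum|y_n|=O(|\x|)$. If $w_n>0$, then $x_n=0$. As $h_0=1$, it follows in all cases that
\[
w_n\le|y_n|+\sum_{j=1}^{n-1}(h_{n-j})_-w_j.
\]
Summing over $n\le N$ gives $(1-\kappa)\sum_{n\le N}w_n\le\sum|y_n|$ for every $N$. Therefore $\sum x_n=O(|\x|)$, and Lemma \ref{lem:fluid} applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tear}(i)}\label{sec:tear}

We first treat one conjugate pair of arbitrary multiplicity, and then obtain the general case by averaging. For real $k>0$, the Gegenbauer polynomials $C_n=C_n^{(k)}$ are defined by
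\[
(1-2xz+z^2)^{-k}=\sum_{n\ge0}C_n(x)z^n .
\]
They have positive leading coefficients and simple zeros in $(-1,1)$, and the zeros of consecutive polynomials interlace. These facts, and the other standard identities used below, can be found in \cite[Sections 3.3 and 4.7]{Szego}. We need a classical type of bound on the zeros, proved in Appendix \ref{app:zeros}.

\begin{lemma}\label{lem:zeros}
Every zero $x$ of $C_n^{(k)}$ satisfies $\sqrt{1-x^2}\ge(k+1)/(n+k)$.
\end{lemma}

Given $\theta\in(0,\pi/2)$ and $\nu$ as in \eqref{eq:R}, we put
\[
x=\cos\theta=\frac{\sqrt{\nu(\nu+2)}}{\nu+1},\qquad Q(z)=1-2xz+z^2,\qquad z_*=\sqrt{\frac\nu{\nu+2}}=\frac{\cos\theta}{1+\sin\theta},
\]
\[
Q_*=Q(z_*)=\frac2{(\nu+1)(\nu+2)},\qquad\gamma=Q_*^{1/\nu}<1.
\]
Thus $R(\theta)=\gamma z_*$, and
\begin{equation}\label{eq:gamma}
\log\frac1\gamma=\frac{\log(1+\nu)+\log(1+\nu/2)}\nu .
\end{equation}

\begin{lemma}\label{lem:pair}
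If $k>0$ and $0\le r\le R(\theta)$, then $\sum_{n\ge1}r^n\big(C_n^{(k)}(\cos\theta)\big)_-\le2/3$.
\end{lemma}

\begin{proof}
The inequality $n\le(k+1)\nu+1$ is equivalent to $\sin\theta\le(k+1)/(n+k)$. For such $n$, Lemma \ref{lem:zeros} shows that $C_n$ has no zero to the right of $x$, so $C_n(x)\ge0$.

For the other $n$ we use Cauchy's inequality. From $z_*^{-1}+z_*=2/x$ and $z_*^{-1}-z_*=2\sin\theta/x$ we get
\[
|Q(z_*e^{i\varphi})|^2=\frac{4z_*^2}{x^2}\big[(\cos\varphi-x^2)^2+\sin^2\theta\sin^2\varphi\big]=Q_*^2+4z_*^2(1-\cos\varphi)^2\ge Q_*^2.
\]
Hence $r^n|C_n(x)|\le Q_*^{-k}(r/z_*)^n\le\gamma^{n-k\nu}$, and the sum in the statement is at most
\[
\sum_{n>(k+1)\nu+1}\gamma^{n-k\nu}\le\frac{\gamma^{\nu+1}}{1-\gamma}=\frac{Q_*}{1/\gamma-1}.
\]
By \eqref{eq:gamma} and the inequality $\log(1+t)\ge t/(1+t)$,
\[
\frac1\gamma-1\ge\log\frac1\gamma\ge\frac1{\nu+1}+\frac1{\nu+2}=\Big(\nu+\frac32\Big)Q_*,
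\]
which gives the bound $2/3$.
\end{proof}

Now assume $\mathcal H\subset\D$. Let $\omega$ be uniform on the unit sphere of $\R^p$. For $d_1,\dots,d_p>0$, computing the volume of the ellipsoid $\{\sum d_jt_j^2\le1\}$ in polar coordinates gives the classical identity
\[
\prod_{j=1}^pd_j^{-1/2}=\E\Big[\Big(\sum_{j=1}^pd_j\omega_j^2\Big)^{-p/2}\Big].
\]
We apply it with $d_j=|1-\zeta_jz|^2=1-2z\Re\zeta_j+|\zeta_j|^2z^2$, for small real $z$. The left side is then $1/A(z)$. By the Cauchy--Schwarz inequality, there is a unique $\xi$ in the closed upper half-plane such that
\[
\Re\xi=\sum_j\omega_j^2\Re\zeta_j,\qquad|\xi|^2=\sum_j\omega_j^2|\zeta_j|^2 .
\]
This random point lies in $\mathcal H$, and $1/A(z)=\E[(1-2z\Re\xi+|\xi|^2z^2)^{-p/2}]$. Since $\xi$ is bounded, we may compare coefficients:
\[
h_n=\E\big[|\xi|^nC_n^{(p/2)}(\cos\arg\xi)\big],
\]
with the convention $\arg0=0$. When $\xi\in[0,1)$, the integrand is nonnegative for all $n$. Otherwise Lemma \ref{lem:pair} applies. Convexity of $u\mapsto u_-$ therefore gives $\sum(h_n)_-\le2/3$. The eigenvalues lie in $\D$, so $\|\zeta\|_\infty<1$, and Lemma \ref{lem:dual} completes the proof.\qed

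\subsection{Proof of Theorem \ref{thm:norm}(i)}

The $\ell^2$ norm controls every power sum of the eigenvalues except the first, which is $a_1$. We therefore need an estimate that is uniform in $a_1$.

\begin{lemma}\label{lem:exp}
Let $s\ge0$, let $d_j\in[-1,1]$ for $j\ge2$, and write
\[
\exp\Big(sz+\sum_{j\ge2}\frac{d_j}jz^j\Big)=\sum_{n\ge0}g_nz^n.
\]
Then $\sum_{n}(g_n)_-\,e^{-n}\le\frac1{e(e-1)}<1$.
\end{lemma}

\begin{proof}
Differentiation gives $ng_n=sg_{n-1}+\sum_{j=2}^nd_jg_{n-j}$. Let $f_n$ be the coefficients obtained when all $d_j=-1$. Their generating function is $(1-z)e^{(s+1)z}$, so
\[
f_n=\frac{(s+1)^{n-1}}{n!}(s+1-n).
\]
Let $1\le n\le s+1$, and suppose that $1=g_0/f_0\le\dots\le g_{n-1}/f_{n-1}=:t$. Then
\[
ng_n\ge sg_{n-1}-\sum_{j=2}^ng_{n-j}\ge t\Big(sf_{n-1}-\sum_{j=2}^nf_{n-j}\Big)=tnf_n\ge0.
\]
By induction, $g_n\ge0$ for all $n\le\lfloor s\rfloor+1$.

On the other hand, replacing $s$ by $\lfloor s\rfloor+1$ and each $d_j$ by $1$ shows that $|g_n|$ is at most the $n$th coefficient of $e^{\lfloor s\rfloor z}/(1-z)$. Hence $|g_n|\le e^{\lfloor s\rfloor}$. Summing $e^{\lfloor s\rfloor-n}$ over $n\ge\lfloor s\rfloor+2$ gives the result.
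\end{proof}

\subsubsection*{The case $\|\zeta\|_2\le1/e$}
The power sums $\pi_j=\sum_i\zeta_i^j$ are real, with $\pi_1=a_1$ and $|\pi_j|\le\|\zeta\|_2^j\le e^{-j}$ for $j\ge2$. Moreover,
\[
A(ez)=\exp\Big(-\sum_{j\ge1}\frac{e^j\pi_j}jz^j\Big).
\]
If $a_1\le0$, Lemma \ref{lem:exp} applied to $A(ez)$ gives \eqref{eq:CMM}. If $a_1\ge0$, the same lemma applied to $1/A(ez)$ gives $\sum(h_n)_-<1$, and we use Lemma \ref{lem:dual}.

\subsubsection*{The case $\|\zeta\|_1<1$}
Here the usual passivity argument of control theory \cite{DV} is enough. On the unit circle,
\[
\sum_j|\arg(1-\zeta_jz)|\le\sum_j\arcsin|\zeta_j|\le\frac\pi2\|\zeta\|_1<\frac\pi2,
\]
so $\Re A\ge\varepsilon$ there for some $\varepsilon>0$. A solution of \eqref{eq:det} satisfies $x_n^2=x_nu_n$. For $N\ge p$, Parseval's identity applied to $(x_1,\dots,x_N)$ then yields
\[
\varepsilon\sum_{n=1}^Nx_n^2\le\sum_{n=1}^Nx_n\Big(x_n-\sum_{i\le\min(p,n-1)}a_ix_{n-i}\Big)=\sum_{n=1}^px_n\sum_{i=n}^pa_ix_{n-i}=O(|\x|^2).
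\]
Lemma \ref{lem:fluid} applies.\qed

\section{Transience: proofs of Theorems \ref{thm:tear}(ii) and \ref{thm:norm}(ii)}

\subsection{A criterion for transience}

We follow the strategy of \cite[Section 4]{CMM3}: we find a growing pattern from which the chain deviates with summable probabilities. For $\delta\in(0,1)$, a \emph{$\delta$-trajectory} is a real sequence with $x_n=0$ for $n<0$, $x_0=1$, and
\begin{equation}\label{eq:traj}
|x_n-(u_n)_+|\le\delta\,(u_n)_+\quad\text{for }n\ge1,\qquad\text{where }u_n=\sum_{i=1}^pa_ix_{n-i}.
\end{equation}

\begin{lemma}\label{lem:trans}
Suppose there are $\delta,\rho\in(0,1)$ and $c>0$ such that every $\delta$-trajectory satisfies $|u_n|\ge c\rho^{-n}$ for all $n\ge1$. Then the process is transient.
\end{lemma}

\begin{proof}
Start the chain at $(N,0,\dots,0)$, where $Nc\ge\lambda+\lambda^2$, and put $x_n=\tilde X_n/N$. Suppose \eqref{eq:traj} holds before time $n$. The path so far extends to a $\delta$-trajectory, so $|u_n|\ge c\rho^{-n}$.

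If $u_n<0$, the Poisson parameter at time $n$ is zero, and \eqref{eq:traj} holds at time $n$. If $u_n>0$, the conditional mean of $(\tilde X_n-Nu_n)^2$ is $Nu_n+\lambda+\lambda^2\le2Nu_n$. By Markov's inequality, \eqref{eq:traj} then fails at time $n$ with conditional probability at most $2\rho^n/(\delta^2cN)$.

For large $N$ these bounds have sum less than $1$. So with positive probability $u_n\ne0$ for all $n\ge1$, and the chain never visits $\mathbf 0$. Since $(N,0,\dots,0)$ can be reached from $\mathbf 0$ in one step, $\mathbf 0$ is transient.
\end{proof}

We work in the Banach algebra of real power series $B(z)=\sum B_nz^n$ with $\|B\|:=\sum|B_n|<\infty$.

\begin{definition}
Such a series, with $B_0=1$, is \emph{resonant} if there are $m\ge1$ and $\eta\in(0,1]$ such that, for all $l\ge0$,
\[
\sum_{j=0}^lB_{i+jm}\ge\eta\quad(1\le i<m),\qquad\qquad\sum_{j=0}^lB_{m+jm}\le-1-\eta .
\]
\end{definition}

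Resonance is an open property among series with $B_0=1$. It holds in particular if
\begin{equation}\label{eq:suff}
B_1,\dots,B_{m-1}>0,\qquad B_m=-2,\qquad\sum_{j\ge1}|B_{i+jm}|\le\frac{|B_i|}3\quad(1\le i\le m).
\end{equation}

\begin{prop}\label{prop:res}
If $A(\rho z)$ or $1/A(\rho z)$ is resonant for some $\rho\in(0,1)$, the process is transient.
\end{prop}

In the first case the growing pattern is active once in every $m$ steps, like the patterns of periods $2$ and $3$ in \cite[Proposition 2.4]{CMM3}. In the second case it is silent once in every $m$ steps.

\begin{proof}
Let $B$ be the resonant series. Call $(w_0,\dots,w_{n-1})$ a \emph{comb} if $w_j=0$ whenever $m\nmid j$, and $1=w_0\le w_m\le w_{2m}\le\cdots$. Put $M_n=\max_{j<n}w_j$. For a comb, summation by parts gives
\begin{equation}\label{eq:abel}
\sum_{j=0}^{n-1}B_{n-j}w_j\ \begin{cases}\ge\eta M_n&\text{if }m\nmid n,\\ \le-(1+\eta)M_n&\text{if }m\mid n.\end{cases}
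\end{equation}
Consider a $\delta$-trajectory and set $v_n=\rho^nu_n$. By Lemma \ref{lem:trans}, it suffices to show that $|v_n|\ge\eta/2$ for all $n\ge1$, for a suitable $\delta$.

\smallskip\noindent\textbf{Case 1: $B(z)=A(\rho z)$.}
Take $\delta=\eta/(1+\eta)$ and $w_n=\rho^nx_n$, so that $v_n=-\sum_{j<n}B_{n-j}w_j$. Suppose $(w_j)_{j<n}$ is a comb. If $m\nmid n$, then $v_n\le-\eta M_n$ and $w_n=0$. If $m\mid n$, then $v_n\ge(1+\eta)M_n$ and $w_n\ge(1-\delta)v_n\ge M_n$. Thus the comb property propagates, and $|v_n|\ge\eta$ for all $n\ge1$.

\smallskip\noindent\textbf{Case 2: $B(z)=1/A(\rho z)$.}
Take $\delta=\eta/(4\|B\|^2)$. Set $w_0=1$, $\varepsilon_0=0$ and, for $n\ge1$,
\[
w_n=(v_n)_-,\qquad\varepsilon_n=\rho^n\big(x_n-(u_n)_+\big).
\]
Then $\rho^n(x_n-u_n)=w_n+\varepsilon_n$ for $n\ge0$, where $u_0=0$. Inverting this convolution gives $\rho^nx_n=\sum_{j\le n}B_{n-j}(w_j+\varepsilon_j)$, and hence
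\[
v_n=\sum_{j=0}^{n-1}B_{n-j}(w_j+\varepsilon_j).
\]
Suppose that $(w_j)_{j<n}$ is a comb and that $|\varepsilon_j|\le\eta M_n/(2\|B\|)$ for $j<n$. This holds for $n=1$. Then $v_n$ is within $\eta M_n/2$ of the sum in \eqref{eq:abel}. If $m\nmid n$, we get $v_n\ge\eta M_n/2$ and $w_n=0$. If $m\mid n$, we get $w_n=-v_n\ge M_n$. In both cases
\[
|\varepsilon_n|\le\delta|v_n|\le2\delta\|B\|M_n=\frac{\eta M_n}{2\|B\|}.
\]
The hypothesis therefore propagates, and $|v_n|\ge\eta/2$ for all $n\ge1$.
\end{proof}

Since inversion is continuous in a Banach algebra, every example obtained from Proposition \ref{prop:res} stays transient under small changes of $a_1,\dots,a_p$. The repeated eigenvalues below are thus only a convenience.

\subsection{Case of a conjugate pair: proof of Theorem \ref{thm:tear}(ii)}

The idea is that, for high multiplicity, the first negative value of the impulse response dominates the values one or more periods later. The precise statement is proved in Appendix \ref{app:res}.

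\begin{lemma}\label{lem:geg}
Let $0<\theta<\pi/2$. There are $y_k\to\cos\theta$ and $b_k>0$, with $\limsup b_k\le R(\theta)$, such that $(1-2y_kb_kz+b_k^2z^2)^{-k}$ is resonant for all large integers $k$.
\end{lemma}

Given $r>R(\theta)$, put $\theta_k=\arccos y_k$ and $\rho=b_k/r$. Then $\rho<1$ for large $k$. The process in Theorem \ref{thm:tear}(ii) has $A(z)=(1-2y_krz+r^2z^2)^k$, so $1/A(\rho z)$ is resonant. Proposition \ref{prop:res} shows that it is transient.\qed

\subsection{Case of real eigenvalues: proof of Theorem \ref{thm:norm}(ii)}\label{sec:real}

The lower bounds follow from part (i), because $\|\zeta\|_2\le\|\zeta\|_q$ for $q\le2$. For the upper bounds we use Proposition \ref{prop:res} as follows: if a polynomial $\prod_j(1-\beta_jz)$ is resonant, then the process with eigenvalues $(t\beta_j)$ is transient for every $t>1$. We also use that $(1+g/N)^N\to e^g$ in norm for every polynomial $g$.

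\subsubsection*{The case $q=1$}
For every $\beta>1$, the polynomial $1-\beta z$ is resonant with $m=1$.

\subsubsection*{The case $1<q\le2$}
For a large integer $m$, put $\mu=m-\frac12$ and $\beta=(4\,m!/\mu^{m-1})^{1/m}$. By Stirling's formula, $\beta\to1/e$ as $m\to\infty$. The series $B(z)=(1-\beta z)e^{\mu\beta z}$ has coefficients
\[
B_n=\frac{(\mu\beta)^n}{n!}\cdot\frac{\mu-n}\mu .
\]
Thus $B_1,\dots,B_{m-1}>0$ and $B_m=-2$. For $n\ge1$,
\[
\frac{|B_{n+m}|}{|B_n|}=\frac{n+1/2}{|n-\mu|}\cdot\frac{4\mu}{\binom{n+m}m}.
\]
For $n\le2$ this ratio is at most $10/(m-\frac52)$. For $n\ge3$ the first factor is at most $2m+1$ and the second is at most $24/m^2$. So for large $m$ the ratio is at most $1/4$ for all $n\ge1$, and \eqref{eq:suff} holds.

Fix such an $m$. By openness, $(1-\beta z)(1+\mu\beta z/N)^N$ is resonant for large $N$. Its reciprocal roots are $\beta$ and $N$ copies of $-\mu\beta/N$. Since $q>1$, their $\ell^q$ norm tends to $\beta$ as $N\to\infty$. Letting $m\to\infty$ gives the upper bound $1/e$.

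\subsubsection*{The case $q>2$}
We claim that $B(z)=\exp(\frac{17}5z-z^2)$ is resonant with $m=5$. Its coefficients satisfy $nB_n=3.4\,B_{n-1}-2B_{n-2}$. To four decimals,
\[
\begin{array}{c|rrrrr}
i&1&2&3&4&5\\\hline
B_i&3.4000&4.7800&3.1507&0.2881&-1.0644\\
B_{i+5}&-0.6992&-0.0355&0.1597&0.0682&-0.0087
\end{array}
\]
and $B_{11}=-0.0151$. The sum $T=\sum_{n\ge12}|B_n|$ is finite, and the recurrence gives
\[
12T\le3.4\,(|B_{11}|+T)+2\,(|B_{10}|+|B_{11}|+T).
\]
Hence $T<0.016$ and $\sum_{n\ge10}|B_n|<0.04$. The table now proves the claim with $\eta=0.02$.

By openness, the polynomial
\begin{equation}\label{eq:hermite}
\Big(1+\frac{3.4z-z^2}N\Big)^N=(1-\beta_+z)^N(1-\beta_-z)^N
\end{equation}
is resonant for large $N$. Here $\beta_+\beta_-=-1/N$ and $\beta_++\beta_-=-3.4/N$, so $\beta_\pm$ are real and $\beta_\pm\sim\pm N^{-1/2}$. The $\ell^q$ norm of the reciprocal roots is $O(N^{1/q-1/2})$, which tends to $0$.\qed

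\section{Proofs of Theorems \ref{thm:disc} and \ref{thm:radius}}

\begin{proof}[Proof of Theorem \ref{thm:disc}]
The left half-plane is covered by \eqref{eq:CMM}. A disc centred on the real axis is defined by an affine inequality in $(\Re\xi,|\xi|^2)$, so it contains $\mathcal H$ as soon as it contains the eigenvalues. Theorem \ref{thm:tear}(i) therefore covers the case $\Delta\subset\D$.

Now let $\Delta$ have diameter $[u,v]$ with $v>0$, and suppose $\Delta\not\subset\D$. We show that $\Delta$ meets the open set
\[
U=\{re^{i\theta}:0<\theta<\pi/2,\ r>R(\theta)\}.
\]
\begin{itemize}
\item If $u<0$, then $\Delta$ is a neighbourhood of $0$, while $R(\theta)\to0$ as $\theta\to\pi/2$.
\item If $v\ge1$, then as $\theta\to0$ the disc contains points $re^{i\theta}$ with $r\ge1-O(\theta^2)$, while $R(\theta)\le z_*=1-\theta+O(\theta^2)$.
\item If $0\le u<v<1$, then any point of $\Delta\setminus\D$ is non-real and has positive real part. This point or its conjugate lies in $U$.
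\end{itemize}
Hence the interior of $\Delta$ meets $U$, and Theorem \ref{thm:tear}(ii) provides the transient process.

Finally, the disc with diameter $[0,v]$ is given in polar coordinates by $r\le v\cos\theta$. We have $R(\theta)/\cos\theta=\gamma/(1+\sin\theta)$. By \eqref{eq:gamma}, $\gamma\ge e^{-3/2}$, and $\gamma\to e^{-3/2}$ as $\theta\to\pi/2$. So the infimum of $R(\theta)/\cos\theta$ is $\frac12e^{-3/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:radius}]
Adding a zero eigenvalue does not change $A$ or the hypothesis of Lemma \ref{lem:trans}. Our transient examples therefore extend to all larger memories. In particular, the case $q=1$ of Section \ref{sec:real} gives $r_p\le1$. Equality for $p\le2$ follows from \eqref{eq:CMM} and \cite[Theorem 1]{CMM2}.

The bound $r_p\ge1/(e\sqrt p)$ follows from Theorem \ref{thm:norm}(i). Taking $N=\lfloor p/2\rfloor$ in \eqref{eq:hermite} gives $r_p\le(1+o(1))\sqrt{2/p}$.

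It remains to give a transient example with $p=3$ and $\|\zeta\|_\infty<1$. Take
\[
(a_1,a_2,a_3)=(1.7,\,-1.7,\,0.85).
\]
Then $P'>0$ on $\R$ and $P(0.85)<0<P(1)$. So $P$ has one real root $\alpha\in(0.85,1)$ and two conjugate roots of squared modulus $0.85/\alpha<1$. Starting \eqref{eq:det} from $(1,0,0)$ gives
\[
(u_1,\dots,u_5)=(1.7,\ 1.19,\ -0.017,\ -0.578,\ 1.0115).
\]
By continuity, for small $\delta$ every $\delta$-trajectory has $|u_n|\ge0.01$ for $1\le n\le5$, as well as $x_3=x_4=0$ and $x_5\ge1.01$. Its state at time $5$ is $x_5\cdot(1,0,0)$. By homogeneity, $|u_{5j+n}|\ge0.01\cdot1.01^j$ for all $j\ge0$ and $1\le n\le5$. Lemma \ref{lem:trans} shows that the process is transient.
\end{proof}

\appendix
\section{Proofs of the technical lemmas}

\subsection{Proof of Lemma \ref{lem:zeros}}\label{app:zeros}

We use Laguerre's method \cite[Section 6.2]{Szego}. Write $G=C_n^{(k)}$ and $G(t)=(t-x)f(t)$. The polynomial $f$ has only real zeros, so $f'^2\ge ff''$. At the point $x$ this reads $3G''^2\ge4G'G'''$.

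The differential equation $(1-t^2)G''-(2k+1)tG'+n(n+2k)G=0$ and its derivative give, at $x$,
\[
\frac{G''}{G'}=\frac{(2k+1)x}{1-x^2},\qquad\frac{G'''}{G'}=\frac{(2k+1)(2k+3)x^2}{(1-x^2)^2}-\frac{(n+k)^2-(k+1)^2}{1-x^2}.
\]
Substituting, we find
\[
4\big[(n+k)^2-(k+1)^2\big](1-x^2)\ge(2k+1)(2k+9)x^2\ge4(k+1)^2x^2 .
\]
Hence $(n+k)^2(1-x^2)\ge(k+1)^2$.\qed

\subsection{Proof of Lemma \ref{lem:geg}}\label{app:res}

We keep the notation $x,\nu,Q,z_*$ of Section \ref{sec:tear}, and note that
\begin{equation}\label{eq:zstar}
x(1+1/\nu)=\sqrt{1+2/\nu}=1/z_*.
\end{equation}
Let $k$ be a large integer and $m=\lfloor\nu k\rfloor$. Between the largest zero of $C_{m-1}$ and the largest zero of $C_m$, the ratio $C_m/C_{m-1}$ goes continuously from $-\infty$ to $0$. Choose $y=y_k\in(0,1)$ in this interval so that the ratio equals $-1$. The numbers $c_n=C_n(y)$ satisfy
\[
c_0,\dots,c_{m-1}>0,\qquad c_m=-c_{m-1},
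\]
and the three-term recurrence
\begin{equation}\label{eq:three}
(n+1)c_{n+1}=2y(n+k)c_n-(n+2k-1)c_{n-1}.
\end{equation}
Define $b=b_k=(2/|c_m|)^{1/m}$ and $B_n=b^nc_n$. These are the coefficients of the series in the lemma, and $B_m=-2$.

\medskip\noindent\textbf{Step 1: the coefficients before time $m$.}
For $1\le n\le m$, define $s_n$ by
\[
\frac{c_n}{c_{n-1}}=2\Big(1+\frac{k-1}n\Big)s_n .
\]
By \eqref{eq:three},
\[
s_1=y,\qquad s_{n+1}=y-\frac{\beta_n}{s_n},\qquad\text{where }\ 4\beta_n=1-\frac{k(k-1)}{(n+k)(n+k-1)}.
\]
Since $\beta_n$ is positive and increasing for $n\ge1$, induction shows that $s_n$ decreases. Hence $c_0,\dots,c_{m-1}$ is log-concave. Equation \eqref{eq:three} at $n=m-1$ gives
\[
\frac{c_{m-1}}{c_{m-2}}=\frac{m+2k-2}{m+2y(m+k-1)}\ge\frac13 ,
\]
and so
\begin{equation}\label{eq:third}
|c_n|/c_{n-1}\ge1/3\qquad(1\le n\le m).
\end{equation}
Another induction gives, for $n\le m$,
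\begin{equation}\label{eq:half}
4\beta_{n-1}\le y^2\ \Longrightarrow\ s_n\ge y/2 .
\end{equation}

We now show that $y\to x$. If $n/k\to t$, then $4\beta_n\to1-(1+t)^{-2}$, which equals $x^2$ for $t=\nu$. Since $s_m<0$, \eqref{eq:half} gives $y^2<4\beta_{m-1}$, so $\limsup y\le x$. Conversely, for $n\le m-2$ we have $s_n,s_{n+1}\in(0,1)$ and
\[
s_n-s_{n+1}=s_n+\frac{\beta_n}{s_n}-y\ge2\sqrt{\beta_n}-y .
\]
Summing over the last $L$ such indices gives $1\ge L(2\sqrt{\beta_{m-1-L}}-y)$. Thus $\liminf y\ge x-1/L$ for every fixed $L$.

\medskip\noindent\textbf{Step 2: the coefficients after time $m$.}
We claim that for each $z\in(0,z_*)$ there is $K_z$, independent of $k$, such that for all large $k$,
\begin{equation}\label{eq:tail}
|c_{m+i}|\le K_z|c_m|z^{-i}\qquad(i\ge0).
\end{equation}
For $n\ge m$, put $t_n=(k-1)/(n+1)\in[0,1/\nu]$. By \eqref{eq:three},
\[
\begin{pmatrix}c_{n+1}\\c_n\end{pmatrix}=M(y,t_n)\begin{pmatrix}c_n\\c_{n-1}\end{pmatrix},\qquad M(y,t)=\begin{pmatrix}2y(1+t)&-(1+2t)\\1&0\end{pmatrix}.
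\]
For $0\le t\le1/\nu$ we have $x^2(1+t)^2\le1+2t$. Both eigenvalues of $M(x,t)$ then have modulus $\sqrt{1+2t}$, which is at most $1/z_*$ by \eqref{eq:zstar}. By unitary triangularisation, the operator norm of $M(x,t)^L$ is $O(Lz_*^{-L})$, uniformly in $t$. Fix $L$ for which this norm is at most $\frac12z^{-L}$ for all $t\in[0,1/\nu]$.

As $k\to\infty$, we have $y\to x$ and $\sup_{n\ge m}|t_{n+1}-t_n|\to0$. So for large $k$, every product of $L$ consecutive matrices $M(y,t_n)$ with $n\ge m$ has norm at most $z^{-L}$. The matrices are uniformly bounded and $|c_{m-1}|=|c_m|$, so \eqref{eq:tail} follows.

\medskip\noindent\textbf{Step 3: the size of $b$.}
Fix $\varepsilon\in(0,1)$. For large $k$ and $1\le n\le(1-\varepsilon)m$, the hypothesis of \eqref{eq:half} holds. Using \eqref{eq:zstar}, we obtain for these $n$
\[
\frac{c_n}{c_{n-1}}\ge y\Big(1+\frac{k-1}{(1-\varepsilon)m}\Big)\ge\frac1{z_*}.
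\]
Together with \eqref{eq:third} for the remaining indices, this gives
\[
c_nz_*^n\le(3/z_*)^{\varepsilon m+1}|c_m|z_*^m\qquad(0\le n<m).
\]
Fix $z\in(0,z_*)$, and apply \eqref{eq:tail} at a point of $(z,z_*)$ to bound the terms with $n\ge m$. We get
\[
(1-2yz+z^2)^{-k}=\sum_{n\ge0}c_nz^n\le\big(m(3/z_*)^{\varepsilon m+1}+O(1)\big)|c_m|z_*^m .
\]
Take $m$th roots and let $k\to\infty$, then $\varepsilon\to0$ and $z\uparrow z_*$. This yields
\[
\liminf|c_m|^{1/m}\ge\frac{Q(z_*)^{-1/\nu}}{z_*}=\frac1{R(\theta)},
\]
that is, $\limsup b\le R(\theta)$. Also $|c_m|\le C_m(1)=\binom{m+2k-1}m\le2^{m+2k}$, so $\liminf b>0$.

\medskip\noindent\textbf{Step 4: resonance.}
By Steps 1 and 3, $B_1=2kyb\to\infty$, and $B_{m-1}=2/b\ge2$ for large $k$. Log-concavity then gives
\[
|B_i|\ge2\quad(1\le i\le m),\qquad B_i\ge\sqrt{B_1}\quad(1\le i\le m/2).
\]
Since $R(\theta)<z_*$, we can fix $z\in(R(\theta),z_*)$ and $\tau\in(R(\theta)/z,1)$. For large $k$, \eqref{eq:tail} gives $|B_{m+i}|\le2K_z\tau^i$ for all $i\ge0$. Hence $\|B\|<\infty$ and
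\[
\sum_{j\ge1}|B_{i+jm}|\le\frac{2K_z\tau^i}{1-\tau}\qquad(1\le i\le m).
\]
For $i\le m/2$, the right side stays bounded while $B_i\ge\sqrt{B_1}\to\infty$. For $i>m/2$, it tends to $0$ uniformly while $|B_i|\ge2$. Thus \eqref{eq:suff} holds for all large $k$.\qed

\end{document}
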